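# Retained Examples and the Deletion Capacity of Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that must later honor deletion requests has to remember something about its training set. Sekhari, Acharya, Kamath and Suresh asked how many deletions a convex learner can support with limited storage. We answer this question, up to logarithmic factors, for learners that may retain training examples as well as statistics of them.

Consider Lipschitz convex losses in $d\le 1/\alpha^2$ dimensions, with $n=\tilde\Omega(d/\alpha+1/\alpha^2)$ examples, $m$ deletions, excess risk $\alpha$ and constant $\varepsilon$. Differential privacy handles $m\lesssim \alpha n/\sqrt d$, and no method handles $m\gg\alpha n$. Between these limits, the optimal memory for $(\varepsilon,\delta)$-unlearning is
$$\tilde\Theta\big(\min\{1,\,dm/n\}/\alpha^2\big).$$
For smooth losses and $\alpha\le d^{-3/2}$ it is $\tilde\Theta(\sqrt d\,m/(n\alpha^2))$. The algorithm follows the idea of counterfactual credit attribution: a short list of examples is used freely, and the others enter only through a private computation and one sum. The lower bounds apply to all algorithms, even when each example is only logarithmically many bits long.

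## 1 Introduction

When people withdraw their data from a trained model, the updated model should look as though it had been trained without them. Retraining achieves this, but it requires keeping the whole training set. Differential privacy (DP) achieves it with nothing kept, but its error grows with the dimension. It is natural to look between these extremes, and keep part of the data.

Sekhari et al. [22] formalized the problem through the *deletion capacity*, the number of examples that can be removed while the model stays accurate. At constant accuracy, they showed that storing a Hessian raises the capacity from about $n/\sqrt d$ to $n/d^{1/4}$, provided that the losses have Lipschitz Hessians. They left the optimal dependence on $d$ and $n$ open. Huang and Canonne [15] determined the capacity when there is no side information. This paper determines how it grows with the amount of data retained.

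Our starting point is the work of Livni, Moran, Nissim and Pabbaraju on credit attribution [18]. Their algorithms may depend strongly on a few *credited* examples. Conditioned on an example not being credited, the output must be distributed nearly as if that example were absent. For unlearning, this suggests the following rule.

> Keep the credited examples, together with some spares. Arrange that every other example can be forgotten without revisiting the data.

The difficulty is to make the credited list short. Learning from the list alone takes $1/\alpha^2$ examples. We show that a private computation, although too noisy to solve the problem, can reduce it to one that a much shorter list solves. We then show that no other use of memory does substantially better.

## 2 Definitions and Examples

A *convex problem* consists of a nonempty compact convex subset $W$ of the unit ball of $\mathbb R^d$, an example space $\mathcal Z$, and a convex $1$-Lipschitz loss $f_z:\mathbb R^d\to\mathbb R$ for each $z\in\mathcal Z$. Every such problem has *order* $0$. It has order $1$ if the gradients are also $1$-Lipschitz, and order $2$ if the Hessians are too. We write $F_D=\mathbb E_{z\sim D}f_z$, and $F_S$ for the average loss on a sequence $S$.

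For $I\subseteq[n]$, the sequence $S_{-I}$ is $S$ with the positions in $I$ removed. We write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$.

**Schemes with bounded memory.** A *scheme* is a pair of randomized algorithms. The learner maps a dataset to a *summary*, which consists of a list of input examples and a bit string. The unlearner receives the summary and a request $(i,z_i)_{i\in I}$, and returns a point $\mathrm{Out}(S,I)\in W$. The model before any deletion is $\mathrm{Out}(S,\emptyset)$.

The scheme has *memory* $M$ if the number of listed examples plus the number of bits is always at most $M$. Everything carried over from training is counted, including any stored model. Working space is not counted.

> **Definition 1 (Unlearning [22]).** A scheme $(\varepsilon,\delta)$-unlearns $m$ of $n$ examples if, for all $S\in\mathcal Z^n$ and $|I|\le m$,
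> $$\mathrm{Out}(S,I)\approx_{\varepsilon,\delta}\mathrm{Out}(S_{-I},\emptyset).$$

> **Definition 2 (Accuracy).** The scheme is $\alpha$-accurate if, for every distribution $D$,
> $$\mathbb E_{S\sim D^n}\ \max_{|I|\le m}\ \mathbb E\big[F_D(\mathrm{Out}(S,I))\big]\le\min_W F_D+\alpha .$$

We call a scheme *valid* if it satisfies both definitions. The inner expectation in Definition 2 is over the scheme's coins, so a request may depend on all the data but not on these coins. In [15, 22] the maximum is written inside a single expectation. Our lower bounds hold under that stronger requirement as well, while our upper bounds are for Definition 2.

**Example 1 (Privacy).** A learner that is private for groups of size $m$ can ignore requests. Its capacity is $\Theta(\varepsilon\alpha n/\sqrt{d\log(1/\delta)})$ [15].

**Example 2 (Sums).** A stored sum $\sum_i g(z_i)$ is updated exactly by subtracting the deleted terms [6]. This solves linear problems. For nonlinear losses one would like $g(z)$ to be a gradient near the optimum, but the optimum itself depends on the deleted data.

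**Example 3 (A credited list).** Draw indices independently and uniformly, and credit the corresponding examples. Conditioned on no index of $I$ being credited, the list has exactly the law of a list drawn from $S_{-I}$. This is counterfactual credit attribution in the sense of [18], for groups. It holds entry by entry, so the unlearner can skip deleted entries and use spares. Running stochastic gradient descent on the list gives a scheme of memory $\tilde O(1/\alpha^2)$.

Memory lower bounds for unlearning have been proved for binary hypothesis classes by Ghazi et al. [12] and Cherapanamjeri et al. [8]. Radić, Singhal and Sanyal [20] study the memorization needed when the retained data are unavailable. For smooth strongly convex losses, Regehr, Kamath and Lowy [21] study the minimax risk. Closest to our algorithm are the works of Xie, Zhang and Li [25], who combine a trained estimator with the deleted data and a subsample of the remainder, and Van Waerebeke et al. [24], who use variance reduction for unlearning. Our main result assumes neither smoothness nor strong convexity, and its lower bound allows arbitrary summaries.

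## 3 Main Theorems

Throughout, $0<\alpha\le1/2$, $0<\varepsilon\le1$ and $0<\delta\le1/20$. We assume $d\le1/\alpha^2$, since otherwise the list in Example 3 has, up to logarithms, fewer entries than the model has coordinates. The letters $c,C$ denote absolute constants. Tildes hide factors polylogarithmic in $n,d,1/\alpha,1/\varepsilon,1/\delta$.

**Guiding Question.** *How much must a convex learner retain in order to support more deletions than privacy allows?*

No valid scheme has $m>30\alpha n$, whatever its memory (Appendix A). The range of interest is therefore $\alpha n/\sqrt d\lesssim m\lesssim\alpha n$. The first theorem combines the three examples above.

> **Theorem 1 (Privacy and a Short Credited List Suffice).** Suppose that $n\ge C(1/\alpha^2+d\log(1/\alpha)/\alpha)$ and $\alpha n/\sqrt d\le m\le c\alpha n$. Every convex problem has a valid scheme of memory
> $$\tilde O\Big(\frac1{\alpha^2}\min\Big\{1,\frac{dm}{\varepsilon n}\Big\}\Big).$$
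> Every problem of order $1$ has a valid scheme of memory $\tilde O\big(d+\sqrt d\,m/(\varepsilon n\alpha^2)\big)$.

The condition on $n$ is used only to pass from empirical to population risk. The second theorem shows that these bounds are tight for constant $\varepsilon$.

> **Theorem 2 (No Summary Is Much Shorter).** Suppose that $C\log^5(1/\alpha)\,\alpha n/\sqrt d\le m\le\alpha n$.
>
> 1. There is a convex problem for which every valid scheme has memory
> $$\Omega\Big(\frac{\min\{1,dm/n\}}{\alpha^2\log^5(1/\alpha)}\Big).$$
> 2. If $s\in\{1,2\}$ and $m/n\le d^{-1-s/2}$, there is a problem of order $s$ for which every valid scheme has memory $\tilde\Omega\big(d^{1-s/2}m/(n\alpha^2)\big)$.
>
> In both cases, examples are strings of $O(\log(1/\alpha))$ bits.

For instance, take the statistically optimal accuracy $\alpha\approx1/\sqrt n$, with $d\lesssim\sqrt n$. Up to about $\sqrt{n/d}$ deletions, no example needs to be kept. From there to about $\sqrt n$ deletions, the optimal memory is $\tilde\Theta(dm)$.

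In general, the required memory jumps to $\tilde\Omega(\sqrt d/\alpha)$ once $m$ passes the privacy threshold. This parallels the dichotomy between zero and $\Omega(1/\alpha)$ exempted examples in private PAC learning [2, 18].

Solving for $m$ gives the capacity. Let $\varepsilon$ be constant, $\alpha\le1/d$ and $M\ge Cd\log(1/\alpha)$, with $n$ as in Theorem 1. Up to rounding, the worst-case deletion capacity with memory $M$ is
$$\tilde\Theta\Big(\min\Big\{\alpha n,\ \frac{\alpha n}{\sqrt d}+\frac{M\alpha^2n}{d}\Big\}\Big).$$
The term $\alpha n/\sqrt d$ is attained by storing only the point of Lemma 2 below. The case $s=2$ of Theorem 2 covers the losses of [22]. It shows that their advantage over privacy, obtained with $\tilde O(d^2)$ memory at constant accuracy, is at most polylogarithmic once $\alpha\le d^{-5/2}$.

The last theorem is the tool that gives the correct power of $d$ in Theorem 1. Faster rates for small losses are well known under smoothness [23]. Without smoothness, a covering argument gives such a rate with a factor $d$. We need $\sqrt d$.

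> **Theorem 3 (Small Losses without Smoothness).** Let $X_1,\dots,X_k$ be i.i.d. random convex $4$-Lipschitz functions on $\mathbb R^d$, nonnegative on $W$, with finite mean $\bar X$. For every $t\in(0,1/2]$ there is a rule $\hat w(X_1,\dots,X_k)\in W$, not depending on their law, such that
> $$\mathbb E\,\bar X(\hat w)\le(1+2t)\min_W\bar X+O\Big(\frac{\sqrt d\,\log^{3/2}(2kd)}{tk}\Big).$$
> Suppose further that each $\nabla X_i$ is $1$-Lipschitz and that $\mathbb E\|\nabla X_1(w)-\nabla\bar X(w)\|^2\le2\bar X(w)$ on $W$. Then the last term can be replaced by $O(1/(tk))$.

## 4 Technical Background and Proofs

Write $\mu=m/n$. We use three standard facts.

**Fact 1 (Gaussian composition [5]).** Consider two processes that each release $J$ vectors. Given the same earlier releases, suppose that their $j$-th releases are $N(x_j,s_j^2\mathrm{Id})$ and $N(x'_j,s_j^2\mathrm{Id})$, with $\|x_j-x_j'\|\le\Delta s_j$. Put $\rho=J\Delta^2/2$. For every $\delta'\in(0,1)$, the two transcripts are $(\rho+2\sqrt{\rho\ln(1/\delta')},\,\delta')$-close.

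**Fact 2 (Concentration [4]).** Let $P$ have density proportional to $\exp(-d\|w\|^2/2-V(w))$ on $W$, where $V$ is convex and volume is measured in the affine hull of $W$. Every $L$-Lipschitz function $X$ satisfies $P(|X-\mathbb E_PX|>\tau)\le2\exp(-d\tau^2/(2L^2))$.

**Fact 3 (Moreau envelope [19]).** If $f$ is convex and $1$-Lipschitz, then so is $\varphi(w)=\min_u\{f(u)+\|u-w\|^2/(2\alpha)\}$. Its gradient is $(1/\alpha)$-Lipschitz, and $f-\alpha/2\le\varphi\le f$.

### 4.1 Upper Bound: a private anchor and a credited list

We assume $\mu\le\alpha$ and prove accuracy $O(\alpha)$. Theorem 1 then follows by rescaling $\alpha$.

Let $\varphi_z$ be the Moreau envelope of $f_z$. For the statement about order $1$, take $\varphi_z=f_z$ instead. Define $\Phi_S$ and $\Phi_D$ from $\varphi$ as $F_S$ and $F_D$ were defined from $f$. If $T=S_{-I}$ and $|I|\le m$, then everywhere
$$\|\nabla\Phi_S-\nabla\Phi_T\|\le2\mu.\tag{1}$$

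We first make Example 3 precise.

**Lemma 1 (Credited list).** Draw $k'=8k+8\lceil\ln(8/\delta)\rceil$ independent uniform indices from $[n]$, and fix $|I|\le n/2$. Except with probability $e^{-k}\delta/8$, at least $k$ draws avoid $I$. Conditioned on this event, the first $k$ such draws are independent and uniform on $[n]\setminus I$.

*Proof.* By Hoeffding's inequality, fewer than $k'/4$ draws avoid $I$ with probability at most $e^{-k'/8}$. The second claim holds conditionally on each possible set of surviving draws. ∎

Next we find a private point, the *anchor*, whose gradient certifies approximate optimality. Define
$$\mathrm{gap}_S(a)=\max_{w\in W}\langle\nabla\Phi_S(a),a-w\rangle .$$
By convexity this is at least $\Phi_S(a)-\min_W\Phi_S$. The construction combines recursive regularization [1, 3] with private localization [11]. Put
$$J=\lceil2\log_2(1/\alpha)\rceil,\qquad \nu=3\mu\sqrt{2J\ln(2/\delta)}/\varepsilon .$$

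**Lemma 2 (Private anchor).** There is a randomized map $a(\cdot)$ into $W$, whose output takes $O(d\log(1/\alpha))$ bits, such that for all $S\in\mathcal Z^n$ and $|I|\le m$,
$$a(S)\approx_{\varepsilon,\delta/2}a(S_{-I})\qquad\text{and}\qquad\mathbb E\,\mathrm{gap}_S(a(S))\le11\alpha+12J\nu\sqrt d .$$

*Proof.* Fix $a_0\in W$, and let $\lambda_j=2^j\alpha$. For $j=1,\dots,J$, draw a standard Gaussian vector $\xi_j$ and set
$$x_j=\arg\min_{w\in W}\Big\{\Phi_S(w)+\sum_{i\le j}\frac{\lambda_i}2\|w-a_{i-1}\|^2\Big\},\qquad a_j=\Pi_W\Big(x_j+\frac{\nu}{\lambda_j}\xi_j\Big),$$
where $\Pi_W$ is Euclidean projection. Output the point $a$ nearest to $a_J$ in a fixed $\alpha^2$-net of $W$ of size at most $(3/\alpha^2)^d$.

Given $a_0,\dots,a_{j-1}$, strong convexity and (1) show that deleting $I$ moves $x_j$ by at most $2\mu/\lambda_j$. Fact 1 applies with $\rho=\varepsilon^2/(9\ln(2/\delta))$, which proves the first claim.

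Let $e_j=\|a_j-x_j\|$, so that $\mathbb Ee_j\le\nu\sqrt d/\lambda_j$. Consider the proximal map of the $j$-th objective on $W$, with weight $\lambda_{j+1}$. It sends $a_j$ to $x_{j+1}$ and fixes $x_j$. Proximal maps are nonexpansive, so $\|x_{j+1}-x_j\|\le e_j$. Hence, for $1\le i<J$,
$$\mathbb E\|x_J-a_i\|\le\mathbb Ee_i+\sum_{j\ge i}\mathbb Ee_j\le3\nu\sqrt d/\lambda_i .$$
Since $W$ has diameter at most $2$, first-order optimality of $x_J$ gives
$$\mathbb E\,\mathrm{gap}_S(x_J)\le2\sum_{i=1}^J\lambda_i\,\mathbb E\|x_J-a_{i-1}\|\le8\alpha+12(J-1)\nu\sqrt d .$$
Finally, $\mathrm{gap}_S$ is $(3/\alpha)$-Lipschitz on $W$, and $\|a-x_J\|\le e_J+\alpha^2$. As $\lambda_J\ge1/\alpha$, passing from $x_J$ to $a$ adds at most $3\nu\sqrt d+3\alpha$ in expectation. ∎

We also use a version of a theorem of Carmon, Livni and Yehudayoff [7]. Appendix A contains a proof.

**Lemma 3 (Generalization).** If $u$ minimizes $\Phi_D$ on $W$, then
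$$\mathbb E_{S\sim D^n}\sup_{w\in W}\Big[\Phi_D(w)-\Phi_D(u)-2\big(\Phi_S(w)-\Phi_S(u)\big)\Big]\le6\alpha+\frac{8d\ln(3/\alpha)}n+\frac4{\sqrt n}.$$

*Proof of Theorem 1.* Set $\gamma=19\alpha+12J\nu\sqrt d$ and $t=\alpha/\gamma$. Let $k\ge1/\alpha$ be the least integer for which the last term in Theorem 3 is at most $\alpha$.

**The scheme.** The learner stores the size of its input and three objects:

- the anchor $a$ of Lemma 2;
- the sum $\sum_i\hat g_{z_i}$, where $\hat g_z$ is $\nabla\varphi_z(a)$ rounded to the grid $(\alpha/\sqrt d)\mathbb Z^d$;
- an independent list of $k'$ indices as in Lemma 1, with their examples.

Given a request $I$, let $T=S_{-I}$. By subtraction, the unlearner computes the exact average $\bar g$ of $\hat g_z$ over $T$. It satisfies $\|\bar g-\nabla\Phi_T(a)\|\le\alpha$. Define
$$B_z(w)=\varphi_z(w)-\varphi_z(a)-\langle\nabla\varphi_z(a),w-a\rangle,\qquad X_z(w)=B_z(w)+\langle\bar g,w\rangle-\min_{w'\in W}\langle\bar g,w'\rangle .$$
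Up to an additive constant, this is the control variate of [16]. Each $X_z$ is convex, $4$-Lipschitz, and nonnegative on $W$. The unlearner applies the rule of Theorem 3 to the functions $X_z$ of the first $k$ surviving list entries. If fewer than $k$ survive, it outputs $a_0$.

**Unlearning.** Let $\mathcal R_T(a)$ be the output of this rule for anchor $a$ and $k$ independent uniform draws from $T$. Its law depends only on $T$ and $a$. The retrained output $\mathrm{Out}(T,\emptyset)$ has the law of $\mathcal R_T(a(T))$. By Lemma 1, $\mathrm{Out}(S,I)$ is within total variation distance $\delta/8$ of $\mathcal R_T(a(S))$. By Lemma 2 and post-processing,
$$\mathcal R_T(a(S))\approx_{\varepsilon,\delta/2}\mathcal R_T(a(T)).$$
Since $\delta/2+e^\varepsilon\delta/8\le\delta$, Definition 1 holds.

**Accuracy.** Fix $S$ and $I$, and let $w^*$ minimize $\Phi_T$ on $W$. The average of $X_z$ over $T$ is
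$$\bar X(w)=\Phi_T(w)-\Phi_T(a)+\langle\bar g-\nabla\Phi_T(a),w-a\rangle+\max_{w'\in W}\langle\bar g,a-w'\rangle .$$
This has two consequences. First, by (1),
$$\bar X(w^*)\le\mathrm{gap}_T(a)+4\alpha\le\mathrm{gap}_S(a)+8\alpha,$$
so $\mathbb E\bar X(w^*)\le\gamma$. Second, for all $w\in W$,
$$\Phi_T(w)-\Phi_T(w^*)\le\bar X(w)-\bar X(w^*)+2\alpha .$$
Apply Theorem 3 conditionally on $a$. The expected excess of $\mathcal R_T(a(S))$ in $\Phi_T$ is then at most $2t\gamma+\alpha+2\alpha=5\alpha$. Failure of the list adds at most $2e^{-k}\le2\alpha$, and passing to $\Phi_S$ adds at most $4\mu$.

This bound holds for every $S$ and $I$. The supremum in Lemma 3 does not involve $I$, so Lemma 3 and Fact 3 give accuracy $O(\alpha)$.

For problems of order $1$, convexity and smoothness give $\|\nabla\varphi_z(w)-\nabla\varphi_z(a)\|^2\le2B_z(w)$. The variance of $\nabla X_z(w)$ is therefore at most $2\bar X(w)$, and the second bound of Theorem 3 applies.

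**Memory.** The summary has size $\tilde O(d+k)$. Since $\mu\ge\alpha/\sqrt d$, we have $\gamma=\tilde O(\sqrt d\mu/\varepsilon)$. In general,
$$k=\tilde O(\sqrt d\,\gamma/\alpha^2)=\tilde O\big(d\mu/(\varepsilon\alpha^2)\big),$$
and the additive $d$ is absorbed because $d\le\sqrt d/\alpha\le d\mu/\alpha^2$. For order $1$, we have $k=O(\gamma/\alpha^2)=\tilde O(\sqrt d\mu/(\varepsilon\alpha^2))$.

It remains to obtain the bound $\tilde O(1/\alpha^2)$. Store only the list, with $k=\lceil1/\alpha^2\rceil$, and run averaged projected stochastic gradient descent on the first $k$ survivors. Its expected excess in $\Phi_T$ is $O(1/\sqrt k)$. Lemmas 1 and 3 give validity as above. ∎

### 4.2 Lower Bound: deletions read out the data

As in [8, 12], we hide random bits in the data and recover them through deletion requests. The obstacle is that accuracy is measured against the original distribution. For that purpose the old model is still good, so accuracy alone never forces the unlearner to move.

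We overcome this with dummy examples, a device used in the reductions of [2, 18]. Deleting informative examples from one sample leaves the same dataset as deleting dummies from a sample of a *different* distribution. The unlearner must therefore also be accurate for the second distribution.

Let $\ell=\lceil2\log_2(1/\alpha)\rceil$ and $q=\ell+1$.

**Lemma 4.** Let $s\in\{0,1,2\}$, let $r$ be an integer with $1\le r\le d/q$, and put $\theta=(4q^2\sqrt r)^{-s}$. Suppose that
$$\frac{256\,q\alpha}{\sqrt r}\le p\le\min\Big\{\frac{\mu}{10q},\frac{\theta}{4qr}\Big\}.\tag{2}$$
Then there is a problem of order $s$, with $\log|\mathcal Z|=O(q)$, for which every valid scheme has memory $\Omega(\theta pr/(q^3\alpha^2))$.

*Proof.* Let $G=\lfloor\theta/(2rp)\rfloor$, and let $K$ be the largest power of two with $\sqrt K\le p\sqrt r/(256q\alpha)$. By (2), both are at least $1$, and
$$GK\le\alpha^{-2}\le2^\ell,\qquad rGK\ge\frac{\theta pr}{2^{19}q^2\alpha^2}.\tag{3}$$
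Fix an injection $e:[G]\times[K]\to\{\pm1\}^\ell$ and a Hadamard matrix $H\in\{\pm1\}^{K\times K}$.

**The losses.** We use maxima over cube vertices, in the style of [10]. For $g\in[G]$, $t\in[K]$ and $b=\pm1$, define on $\mathbb R^\ell\times\mathbb R$
$$h^0_{g,t,b}(x,y)=\max\Big\{0,\ \max_{u\in[K]}\big[2+bH_{tu}y-2(\ell-\langle e(g,u),x\rangle)\big]\Big\}.$$
Let $h_{g,t,b}$ be the result of convolving $h^0_{g,t,b}$ twice with the uniform distribution on the ball of radius $1/(4\sqrt q)$. This function is convex and has three properties.

(a) $h_{g,t,b}\ge h^0_{g,t,b}$, by Jensen's inequality.

(b) If $|y|\le1$, then $h_{g',t,b}(e(g,u),y)=\mathbf 1[g'=g]\,(2+bH_{tu}y)$. At this point, the affine piece indexed by $(g,u)$ is at least $1$, and every piece indexed by another vertex is at most $-1$. The two perturbations together change each piece by at most $1$. So $h^0_{g',t,b}$ is affine on the averaging region.

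(c) For $i=0,1,2$, the derivative of order $i$ is $2\sqrt q\,(4q^{3/2})^i$-Lipschitz. Indeed, $h^0$ is $2\sqrt q$-Lipschitz, and averaging over a ball of radius $\tau$ in $\mathbb R^q$ turns a function bounded by $L$ into an $(Lq/\tau)$-Lipschitz one.

Let $W$ consist of the points $w=(x_j,y_j)_{j\le r}/\sqrt{rq}$ with $(x_j,y_j)\in[-1,1]^\ell\times[-1,1]$, padded with zeros. We call $(x_j,y_j)$ block $j$. Put $\kappa=1/(2q\sqrt r)$. There are three kinds of examples:

- the *dummy* $\bot$, with loss $0$;
- *levers* $(j,i,b)\in[r]\times[\ell]\times\{\pm1\}$, with loss $2\kappa(1-bx_{j,i})$;
- *carriers* $(j,g,t,b)$, with loss $\kappa\theta\,h_{g,t,b}(x_j,y_j)$.

By (c) and the chain rule, the derivative of order $i\le s$ of a carrier loss has Lipschitz constant at most $(4q^2\sqrt r)^{i-s}\le1$ in $w$. Lever losses are affine and $1$-Lipschitz. The problem thus has order $s$. Since $r\le d\le\alpha^{-2}$, we have $\log|\mathcal Z|=O(q)$.

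**The distributions.** Let $\omega=(\sigma,v,\pi)$ be uniform, where
$$\sigma\in\{\pm1\}^{r\times G\times K},\qquad v\in([G]\times[K])^r,\qquad \pi\in\{0,1\}^r.$$
The distribution $D_\omega$ gives mass $p/(\theta K)$ to each carrier $(j,g,t,\sigma_{jgt})$. It gives mass $p$ to each lever, with one exception: if $\pi_j=1$, the $\ell$ levers $(j,i,-e(v_j)_i)$ have mass zero. We then say that block $j$ is *pinned*. These masses sum to at most $rGp/\theta+2r\ell p<1$, and the remainder goes to $\bot$.

Define $\hat\sigma_j(g,u)=\frac1K\sum_t\sigma_{jgt}H_{tu}$. The risk is a sum over blocks, and $W$ is a product over blocks. In a pinned block, the levers contribute $2\kappa p(\ell-\langle e(v_j),x_j\rangle)$. By (a), the whole block contributes at least $\kappa p(2+\hat\sigma_j(v_j)y_j)$. By (b), equality holds at $x_j=e(v_j)$. Consequently,
$$F_{D_\omega}(w)-\min_WF_{D_\omega}\ge\kappa p\sum_j\pi_j\,\rho_j(w),\qquad \rho_j(w):=|\hat\sigma_j(v_j)|+\hat\sigma_j(v_j)\,y_j .\tag{4}$$
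Note that $0\le\rho_j\le2|\hat\sigma_j(v_j)|$ on $W$.

**Step 1: deleting dummies.** Draw $S'\sim D_\omega^n$. Form $I'$ by including each dummy position independently with probability $\min\{1,\ell p/D_\omega(\bot)\}$. Put
$$R_j(\omega)=\mathbb E\big[\rho_j(\mathrm{Out}(S',I'))\,\mathbf 1[|I'|\le m]\big].$$
The request does not depend on $j$. Accuracy and (4) therefore give
$$\sum_j\pi_jR_j(\omega)\le\alpha/(\kappa p).\tag{5}$$

**Step 2: deleting levers.** Draw $S\sim D_\omega^n$ and compute its summary. For an unpinned block $j$ and $a\in[G]\times[K]$, let $I_{j,a}$ be the set of positions holding one of the levers $(j,i,-e(a)_i)$, $i\in[\ell]$. Let $Y_{j,a}\in[-1,1]$ be the coordinate $y_j$ returned on this request, averaged over the unlearner's coins. If $|I_{j,a}|>m$, set $Y_{j,a}=0$.

Fix $\omega$ with $\pi_j=0$, and let $\omega^j$ be $\omega$ with $\pi_j$ changed to $1$. Take $I=I_{j,v_j}$, and obtain $S'$ from $S$ by writing $\bot$ at the positions in $I$. Then $(S',I)$ has exactly the law used in Step 1 for $\omega^j$. Moreover, $S_{-I}=S'_{-I}$. When $|I|\le m$, two applications of Definition 1 give
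$$\Pr[\mathrm{Out}(S,I)\in E]\le8\Pr[\mathrm{Out}(S',I)\in E]+4\delta .$$
By Markov's inequality, $\Pr[|I|>m]\le\ell pn/m\le1/10$. Integrating over the level sets of $\rho_j$ yields
$$|\hat\sigma_j(v_j)|+\hat\sigma_j(v_j)\,\mathbb E[Y_{j,v_j}\mid\omega]\le8R_j(\omega^j)+\big(8\delta+\tfrac1{10}\big)|\hat\sigma_j(v_j)| .$$
Here $8\delta+\frac1{10}\le\frac12$. Also, $\hat\sigma_j(v_j)$ is an average of $K$ independent signs, so Khintchine's inequality gives $\mathbb E|\hat\sigma_j(v_j)|\ge1/(2\sqrt K)$.

Multiply by $1-\pi_j$, average over $\omega$, and sum over $j$. Since $\mathbb E[(1-\pi_j)R_j(\omega^j)]=\mathbb E[\pi_jR_j(\omega)]$, inequality (5) and the choice of $K$ give
$$-\sum_j\mathbb E\big[(1-\pi_j)\hat\sigma_j(v_j)Y_{j,v_j}\big]\ge\frac r{8\sqrt K}-\frac{8\alpha}{\kappa p}\ge\frac r{16\sqrt K}.$$
When $\pi_j=0$, the distribution $D_\omega$ does not depend on $v_j$. We may therefore replace $v_j$ by an average over its $GK$ values, and obtain
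$$\mathbb E\,\Gamma\ge\frac{rG\sqrt K}{16},\qquad\text{where }\ \Gamma=-\sum_{j:\pi_j=0}\ \sum_a\hat\sigma_j(a)Y_{j,a}.\tag{6}$$

**Step 3: counting summaries.** This step is a form of Hadamard reconstruction [9]. Let $\Theta$ consist of $v$, $\pi$, and the sample $S$ with the sign bits of its carriers erased. It is independent of $\sigma$, and it determines all the requests in Step 2. The numbers $Y_{j,a}$ are thus functions of $\Theta$ and the summary.

We can write $\Gamma=\langle\sigma,A\rangle$, where $A_{jgt}=-\frac1K\sum_uH_{tu}Y_{j,(g,u)}$ for unpinned $j$, and $A_{jgt}=0$ otherwise. Orthogonality of $H$ gives $\sum_tA_{jgt}^2\le1$, so $\|A\|^2\le rG$.

Let $N$ be the number of possible summaries. Given $\Theta$, the vector $A$ takes at most $N$ values. The maximal inequality for Rademacher sums gives $\mathbb E\Gamma\le\sqrt{2rG\ln N}$. Comparing with (6), we get $\ln N\ge rGK/512$. A scheme of memory $M$ has $N\le(3(|\mathcal Z|+1))^M$, so $\ln N=O(qM)$. The lemma now follows from (3). ∎

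*Proof of Theorem 2.* After adjusting $C$, the hypothesis reads $Cq^5\alpha/\sqrt d\le\mu\le\alpha$. In particular $d\ge q$. Since $d\le\alpha^{-2}$, also $\mu\ge Cq^5\alpha^2$.

For part 1, take $s=0$, $r=\lfloor\min\{d/q,1/\mu\}\rfloor$ and $p=\mu/(10q)$. The upper bounds in (2) are immediate. The lower bound holds for large $C$, because
$$\mu\sqrt r\ge\min\{\mu\sqrt{d/q},\sqrt\mu\}/\sqrt2\ge2560\,q^2\alpha .$$
Lemma 4 gives memory $\Omega(\min\{1,d\mu\}/(q^5\alpha^2))$.

For part 2, take $r=\lfloor d/q\rfloor$ and $p=\mu/(64q^3)$. The assumption $\mu\le d^{-1-s/2}$ gives
$$\theta/r\ge(4q^2)^{-s}q^{1+s/2}\mu\ge\mu/(16q^2).$$
Also $p\sqrt r\ge256q\alpha$ for large $C$. So (2) holds, and Lemma 4 gives memory $\tilde\Omega(d^{1-s/2}\mu/\alpha^2)$. ∎

### 4.3 Small losses without smoothness

We use continuous exponential weights [14] with a Gaussian prior, as in the regularized exponential mechanism [13]. Under every posterior, a Lipschitz function fluctuates by only about $1/\sqrt d$. If the function is nonnegative, its variance is then at most about $1/\sqrt d$ times its mean.

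*Proof of Theorem 3.* Let $\tau=\sqrt{32\ln(128kd)/d}$ and $\eta=t/\tau\le\sqrt d$. Let $P_i$ have density on $W$ proportional to
$$\exp\Big(-\frac d2\|w\|^2-\eta\sum_{j<i}X_j(w)\Big).$$
The rule $\hat w$ is the average of the barycenters of $P_1,\dots,P_k$.

Fix the functions and an index $i$. For $\beta\ge0$, let $\psi(\beta)$ be the mean of $X_i$ under $P_i$ tilted by $e^{-\beta X_i}$. Then $-\psi'(\beta)$ is the variance of $X_i$ under the same measure, to which Fact 2 applies. Nonnegativity gives $\mathbb E|X_i-\psi(\beta)|\le2\psi(\beta)$, and $|X_i-\psi(\beta)|\le8$ on $W$. Splitting the variance at deviation $\tau$,
$$-\psi'(\beta)\le2\tau\psi(\beta)+128e^{-d\tau^2/32}\le2\tau\psi(0)+\frac1{kd}.$$
Integrating twice,
$$-\ln\mathbb E_{P_i}e^{-\eta X_i}=\int_0^\eta\psi(\beta)\,d\beta\ge\eta(1-t)\,\mathbb E_{P_i}X_i-\frac{\eta^2}{2kd}.$$
The left sides sum over $i$ to $-\ln\mathbb E_{P_1}\exp(-\eta\sum_iX_i)$.

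Let $u$ minimize $\bar X$ on $W$. The set $u+(W-u)/k$ has $P_1$-mass at least $k^{-d}e^{-d/2}$. On this set, $\sum_iX_i\le\sum_iX_i(u)+8$. Hence
$$(1-t)\sum_i\mathbb E_{P_i}X_i\le\sum_iX_i(u)+9+\frac{d\tau(1+\ln k)}t .$$
Take expectations, using that $X_i$ is independent of $P_i$. Jensen's inequality and the bound $1/(1-t)\le1+2t$ prove the first claim.

For the second claim we use the standard analysis of smooth stochastic gradient descent [17]. Take $\eta=t/2$, any $w_1\in W$, and $w_{i+1}=\Pi_W(w_i-\eta\nabla X_i(w_i))$. Put $\zeta_i=\nabla X_i(w_i)-\nabla\bar X(w_i)$. Smoothness and convexity give
$$\bar X(w_{i+1})-\bar X(u)\le\langle\nabla\bar X(w_i),w_{i+1}-u\rangle+\tfrac12\|w_{i+1}-w_i\|^2 .$$
The projection satisfies
$$2\eta\langle\nabla X_i(w_i),w_{i+1}-u\rangle\le\|w_i-u\|^2-\|w_{i+1}-u\|^2-\|w_{i+1}-w_i\|^2.$$
Combine these with $\langle\zeta_i,w_i-w_{i+1}\rangle\le\eta\|\zeta_i\|^2+\|w_i-w_{i+1}\|^2/(4\eta)$ and $\eta\le1/2$ to obtain
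$$\bar X(w_{i+1})-\bar X(u)\le\frac{\|w_i-u\|^2-\|w_{i+1}-u\|^2}{2\eta}+\langle\zeta_i,u-w_i\rangle+\eta\|\zeta_i\|^2 .$$
Sum over $i$ and take expectations. The variance assumption and $\bar X(w_1)\le\bar X(w_{k+1})+8$ give
$$(1-t)\sum_{i\le k}\mathbb E\bar X(w_i)\le k\bar X(u)+4/t+8.$$
The average of $w_1,\dots,w_k$ satisfies the claim. ∎

## 5 Conclusion

A private anchor, one sum and a credited list form a nearly optimal summary for unlearning Lipschitz convex losses. This determines the worst-case trade-off between retained data and deletion capacity, from the point where privacy stops sufficing to the point where accuracy becomes impossible.

Our bounds match up to logarithmic factors for constant $\varepsilon$. They do not determine the dependence on very small $\varepsilon$, the optimal memory for smooth losses when $m/n>d^{-3/2}$, or the optimal memory for losses of order $2$. We have not optimized running time. It would also be interesting to extend Theorem 1 to requests that depend on the learner's coins.

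## A Supplementary Proofs

*Proof of Lemma 3.* We follow the Bregman decomposition of [7]. Let
$$B_z(w)=\varphi_z(w)-\varphi_z(u)-\langle\nabla\varphi_z(u),w-u\rangle,$$
with averages $B_S$ and $B_D$. This function is $2$-Lipschitz and takes values in $[0,4]$ on $W$. Optimality of $u$ gives $\langle\nabla\Phi_D(u),w-u\rangle\ge0$. The bracket in the lemma is therefore at most
$$B_D(w)-2B_S(w)+4\|\nabla\Phi_D(u)-\nabla\Phi_S(u)\|.$$
The last term has expectation at most $4/\sqrt n$.

Since $e^{-x/4}\le1-x/8$ on $[0,4]$, each fixed $w$ satisfies
$$\mathbb E\exp\big(\tfrac n8(B_D(w)-2B_S(w))\big)\le1 .$$
Take an $\alpha$-net of $W$ of size at most $(3/\alpha)^d$. The expected maximum of $B_D-2B_S$ over the net is at most $8d\ln(3/\alpha)/n$. This function is $6$-Lipschitz, so extending to $W$ costs $6\alpha$. ∎

*Proof that $m\le30\alpha n$ is necessary.* Compare [22, Theorem 1], which treats constant accuracy. Let $W=[-1,1]$, with a dummy of loss $0$ and examples $b=\pm1$ of loss $bw$. Let $D_b$ put mass $p=m/(2n)$ on $b$ and the rest on the dummy. Let $I$ be the set of non-dummy positions, so that $\Pr[|I|\le m]\ge1/2$.

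The joint law of $I$ and $\mathrm{Out}(S_{-I},\emptyset)$ does not depend on $b$. Hence some $b$ satisfies
$$\Pr\big[|I|\le m,\ b\cdot\mathrm{Out}(S_{-I},\emptyset)\ge0\big]\ge1/4.$$
By Definition 1, the same event with $\mathrm{Out}(S,I)$ has probability at least $(1/4-\delta)/e\ge1/15$ under $D_b$. On this event the excess risk is at least $p$. Thus $\alpha\ge m/(30n)$. ∎
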